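\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wc}{\rightharpoonup}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\NE}{\textup{($\sharp$)}}
\newcommand{\WC}{\textup{($\flat$)}}
\newcommand{\MM}{\textup{(M)}}
\newcommand{\CP}{\textup{($\star$)}}

\begin{document}

\title[Modified successive iterations via a geometric series]
{Weak convergence of modified successive iterations\\ via a geometric series}
\author{Claude}
\date{Autonomous unpublished manuscript}

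\subjclass[2010]{47H10, 47H09, 47J25}
\keywords{Fixed point iterations, asymptotic regularity, Ishikawa's lemma,
Opial spaces, weak sequential non-expansiveness}

\begin{abstract}
Averaging a mapping with the identity is a standard device for making a fixed
point iteration converge. Wihler has recently shown that, in reflexive Opial
spaces, the averaged scheme remains weakly convergent when non-expansiveness is
relaxed to asymptotic conditions. Most of the work in his proof goes into a
lemma of Ishikawa type. We replace this step by the termwise estimate of a
single geometric series, which shows that averaging a bounded sequence strictly
reduces its asymptotic step length, unless that length is zero. The same
estimate yields his existence theorem, which originally required a separate
two-level approximation. For mappings that are not self-maps, the original
convergence proof uses a bound that is missing from the stated hypotheses; we
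make it explicit and show that it cannot be omitted.
\end{abstract}

\maketitle

\section{Averaged iterations in Opial spaces}

Let $\M$ be a subset of a real Banach space $\X$, and let $f:\M\to\X$ have the
fixed point set $\Fix(f)$. A common way of approximating a fixed point is to
choose $\tau\in(0,1)$ and $x_0\in\M$, and to run the \emph{modified successive
iteration}
\begin{equation}\label{eq:mod}
x_{n+1}=g_\tau(x_n),\quad n\ge0,
\qquad\text{where}\quad g_\tau(x):=\tau x+(1-\tau)f(x).
\end{equation}
This note gives a short proof of Wihler's theorem~\cite[Thm.~4.1]{Wih26} on the
weak convergence of~\eqref{eq:mod}. The analysis has three ingredients, which
we recall along with their history. The simplification concerns the third.

\subsection*{I. Weak accumulation points}
We work with domains of the following type.
\begin{itemize}
\item[\MM] $\M$ is a non-empty, closed and convex set of finite diameter
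$d_\M$.
\end{itemize}
Weak accumulation points, by which we mean weak limits of subsequences, are
then supplied by a textbook fact. It is the only external result used in the
proofs of the theorems below.
\begin{itemize}
\item[\CP] If $\X$ is reflexive and \MM{} holds, then each sequence in $\M$ has
a subsequence that converges weakly to a point of $\M$.
\end{itemize}

\subsection*{II. Identification of the limit}
One calls $\X$ an \emph{Opial space} if $y_n\wc w$ always implies
\begin{equation}\label{eq:Opial}
\liminf_{n\to\infty}\norm{y_n-w}<\liminf_{n\to\infty}\norm{y_n-z}
\qquad\forall z\ne w.
\end{equation}
Opial~\cite{Opi67} used this inequality twice in his study of non-expansive
(i.e., $1$-Lipschitz) mappings: to show that weak accumulation points of the
iterates are fixed points, and to show that there is only one of them.
Wihler~\cite{Wih26} observed that the first step needs no more than the
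following property.
\begin{itemize}
\item[\NE] $f$ is \emph{weakly sequentially non-expansive} at $w\in\M$, that
is,
\[
\liminf_{n\to\infty}\norm{f(y_n)-f(w)}\le\liminf_{n\to\infty}\norm{y_n-w}
\]
whenever $y_n\in\M$ and $y_n\wc w$.
\end{itemize}
Both steps take only a few lines. We include them for completeness
(Lemma~\ref{lem:fix} and Theorem~\ref{thm:picard}) and claim no novelty there.

\subsection*{III. Asymptotic regularity}
The real difficulty is to show that the iterates are \emph{asymptotically
regular}, meaning that $\norm{x_{n+1}-x_n}\to0$, without any geometric
assumption on the norm. For non-expansive mappings this is due to
Ishikawa~\cite{Ish76}, with uniform versions by Edelstein and
O'Brien~\cite{EO78} and by Goebel and Kirk~\cite{GK83}.
Suzuki~\cite[Lem.~2.2]{Suz05} recast the result as a statement about two
sequences, and Wihler~\cite[Lem.~4.2]{Wih26} adapted Ishikawa's proof to a
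hypothesis on upper limits only. These arguments bound from below the distance
covered during a long block of steps, and compare it with the diameter. The
error in the lower bound grows exponentially with the length of the block, so
that the length, a tolerance, and the position of the block have to be chosen
in turn.

For non-expansive mappings there are further proofs; see, e.g., \cite{HM20}
and, in particular, the work of Cominetti, Soto and Vaisman~\cite{CSV14}, who
establish the rate of asymptotic regularity conjectured by Baillon and Bruck.
They write $x_n$ as a weighted mean of the earlier values of $f$, a viewpoint
that goes back to Mann~\cite{Man53}. They then apply non-expansiveness to all
pairs of iterates, and analyze the resulting two-index recursion by means of a
random walk.

\subsection*{Goal of the paper}
We start from the same weighted mean; identity~\eqref{eq:series} below is a
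special case of~\cite[Prop.~2]{CSV14}. Our observation is that the two trivial
upper bounds for each of its terms already settle~\textbf{III.}
(Lemma~\ref{lem:key}). No blocks, tolerances, norming functionals or recursive
estimates are needed. We obtain all three theorems of~\cite{Wih26}: the
existence of fixed points (Theorem~\ref{thm:ex}), the weak convergence of
asymptotically regular iterations (Theorem~\ref{thm:picard}), and the main
result on~\eqref{eq:mod} (Theorem~\ref{thm:main}). In the last of these we
state a bound that is used tacitly in~\cite{Wih26}. It is automatic for
self-maps, and without it the assertion is false (Example~\ref{ex:range}).

\section{Asymptotic regularity and existence of fixed points}

Besides \NE, the results involve a second condition from~\cite{Wih26}, which
rules out asymptotic expansion along approximate orbits of~$f$.
\begin{itemize}
\item[\WC] For some $\delta\in(0,1)$ and all sequences $\{y_n\}_n\subset\M$,
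the inequalities
\begin{equation}\label{eq:expand}
0<\limsup_{n\to\infty}\norm{y_{n+1}-y_n}
<\limsup_{n\to\infty}\norm{f(y_{n+1})-f(y_n)}
\end{equation}
imply that
\begin{equation}\label{eq:far}
\limsup_{n\to\infty}\norm{y_{n+1}-f(y_n)}>\delta d_\M.
\end{equation}
\end{itemize}

\begin{theorem}[{\cite[Thm.~2.2]{Wih26}}]\label{thm:ex}
Let $\X$ be a reflexive Opial space, and let $\M\subset\X$ satisfy \MM. If
$f:\M\to\M$ satisfies \WC, and \NE{} at every point of $\M$, then
$\Fix(f)\neq\emptyset$.
\end{theorem}

This theorem and the main result both rest on the next lemma, which involves no
mapping at all.

\begin{lemma}\label{lem:key}
Let $\tau\in(0,1)$, and let $\{x_n\}_{n\ge0}$ and $\{z_n\}_{n\ge0}$ be
sequences in a normed space such that $\{x_n\}_n$ is bounded and
$x_{n+1}=\tau x_n+(1-\tau)z_n$ for all $n\ge0$. Put
\[
\lambda:=\limsup_{n\to\infty}\norm{x_{n+1}-x_n},\qquad
\mu:=\limsup_{n\to\infty}\norm{z_{n+1}-z_n}.
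\]
If $\lambda>0$, then $\lambda<\mu$.
\end{lemma}

\begin{proof}
Set $z_j:=x_0$ for $j<0$. Since $z_n=(x_{n+1}-\tau x_n)/(1-\tau)$ for $n\ge0$,
the set of all $z_j$ has a finite diameter $D$. The recursion is solved by
$x_n=(1-\tau)\sum_{k\ge1}\tau^{k-1}z_{n-k}$, where the weights add up to~$1$.
Hence
\begin{equation}\label{eq:series}
x_{n+1}-x_n=(1-\tau)(z_n-x_n)
=(1-\tau)^2\sum_{k=1}^\infty\tau^{k-1}(z_n-z_{n-k}).
\end{equation}
We have $\norm{z_n-z_{n-k}}\le D$ and, by the triangle inequality,
$\limsup_{n}\norm{z_n-z_{n-k}}\le k\mu$ for each $k$. The first bound makes the
tails of the series small uniformly in $n$, so we may estimate the upper limit
term by term:
\begin{equation}\label{eq:key}
\lambda\le(1-\tau)^2\sum_{k=1}^\infty\tau^{k-1}\min\{k\mu,D\}
\le\mu\,(1-\tau)^2\sum_{k=1}^\infty k\tau^{k-1}=\mu.
\end{equation}
If $\lambda>0$, then $\mu>0$. Thus $k\mu>D$ for large $k$, and the second
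inequality in~\eqref{eq:key} is strict.
\end{proof}

For $z_n=f(x_n)$, the relation $0<\lambda<\mu$ is exactly the
premise~\eqref{eq:expand} of~\WC. This gives asymptotic regularity at once.

\begin{proposition}\label{prop:ar}
Let $\M$ satisfy \MM, and let $f:\M\to\X$ satisfy \WC{} with the
constant~$\delta$. If the iterates~\eqref{eq:mod} stay in $\M$, and
\begin{equation}\label{eq:small}
\tau\limsup_{n\to\infty}\norm{f(x_n)-x_n}\le\delta d_\M,
\end{equation}
then $\norm{x_{n+1}-x_n}=(1-\tau)\norm{f(x_n)-x_n}\to0$.
\end{proposition}

\begin{proof}
Otherwise, Lemma~\ref{lem:key} yields~\eqref{eq:expand}, and
hence~\eqref{eq:far}, for $y_n=x_n$. Since
$x_{n+1}-f(x_n)=\tau(x_n-f(x_n))$, this contradicts~\eqref{eq:small}.
\end{proof}

The passage from approximate to exact fixed points is Opial's first step.

\begin{lemma}\label{lem:fix}
Let $\X$ be an Opial space, and let $f:\M\to\X$ satisfy \NE{} at $w\in\M$. If
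there are $y_n\in\M$ with $y_n\wc w$ and $\norm{f(y_n)-y_n}\to0$, then
$f(w)=w$.
\end{lemma}

\begin{proof}
We have
\[
\liminf_{n\to\infty}\norm{y_n-f(w)}
=\liminf_{n\to\infty}\norm{f(y_n)-f(w)}
\le\liminf_{n\to\infty}\norm{y_n-w},
\]
which is compatible with~\eqref{eq:Opial} only if $f(w)=w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Run~\eqref{eq:mod} with $\tau=\delta$ from any $x_0\in\M$. By convexity, all
$x_n$ and $f(x_n)$ lie in $\M$. Therefore~\eqref{eq:small} holds, and
$\norm{f(x_n)-x_n}\to0$ by Proposition~\ref{prop:ar}. By \CP, a subsequence
converges weakly to a point of $\M$, which is fixed by Lemma~\ref{lem:fix}.
\end{proof}

\section{Weak convergence of asymptotically regular iterations}

Given a sequence $\Sigma=\{x_n\}_n$ in $\X$, let $\Lambda(\Sigma)$ be the set
of those $z\in\X$ for which the limit
\[
\psi_\Sigma(z):=\lim_{n\to\infty}\norm{x_n-z}
\]
exists. Opial's second step identifies the weak limit as the minimizer of this
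function.

\begin{theorem}[{\cite[Thm.~3.6]{Wih26}}]\label{thm:picard}
Let $\X$ be a reflexive Opial space, let $\M\subset\X$ satisfy \MM, and let
$g:\M\to\X$. Let $\Sigma=\{x_n\}_n\subset\M$ be an asymptotically regular
sequence with $x_{n+1}=g(x_n)$ for $n\ge0$. Assume that $g$ satisfies \NE{} at
each weak accumulation point of $\Sigma$, and that
$\Fix(g)\subset\Lambda(\Sigma)$. Then $x_n\wc w$ for some $w\in\Fix(g)$, and
$w$ minimizes $\psi_\Sigma$ both on $\Lambda(\Sigma)$ and on $\Fix(g)$.
\end{theorem}

\begin{proof}
Suppose that $x_{n_k}\wc w\in\M$. Since $g(x_n)-x_n=x_{n+1}-x_n\to0$,
Lemma~\ref{lem:fix} gives $w\in\Fix(g)\subset\Lambda(\Sigma)$.
Applying~\eqref{eq:Opial} to the subsequence, we find
\[
\psi_\Sigma(w)<\psi_\Sigma(z)\qquad\forall z\in\Lambda(\Sigma)\setminus\{w\}.
\]
At most one point $w$ can have this property. Hence, by \CP, every subsequence
of $\Sigma$ has a further subsequence converging weakly to one and the same
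$w$, and so $x_n\wc w$.
\end{proof}

\section{Convergence of modified successive iterations}

We can now prove the main result.

\begin{theorem}[{cf.~\cite[Thm.~4.1]{Wih26}}]\label{thm:main}
Let $\X$ be a reflexive Opial space, let $\M\subset\X$ satisfy \MM, and let
$f:\M\to\X$ satisfy \WC{} with the constant $\delta$. For some $\tau\in(0,1)$,
assume that $g_\tau$ satisfies \NE{} at every point of $\M$, that the sequence
$\Sigma=\{x_n\}_n$ from~\eqref{eq:mod} stays in $\M$, and that
$\Fix(f)\subset\Lambda(\Sigma)$. Then $\Sigma$ converges weakly to a fixed
point of $f$ whenever~\eqref{eq:small} holds, and in particular in each of the
following cases:
\begin{itemize}
\item[\textup{(a)}] $\tau\le\delta$, and $f(x_n)\in\M$ for all $n$ (for
instance, $f(\M)\subset\M$);
\item[\textup{(b)}] $\tau\le\delta/(1+\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
Under~\eqref{eq:small}, the sequence $\Sigma$ is asymptotically regular by
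Proposition~\ref{prop:ar}. As $\Fix(g_\tau)=\Fix(f)$, the assertion follows
from Theorem~\ref{thm:picard} with $g=g_\tau$. In case~(a), the
bound~\eqref{eq:small} holds because $\norm{f(x_n)-x_n}\le d_\M$. In case~(b),
it holds because
\[
\tau\norm{f(x_n)-x_n}=\frac{\tau}{1-\tau}\norm{x_{n+1}-x_n}\le\delta d_\M.
\qedhere
\]
\end{proof}

The wording of~\cite[Thm.~4.1]{Wih26} differs from ours in two respects. First,
it does not repeat reflexivity, which is a standing assumption of that paper.
Second, it admits every $\tau\in(0,\delta]$ while asking only that $x_n\in\M$.
Its proof, however, uses $\norm{f(x_n)-x_n}\le d_\M$, as provided by the
condition $f(x_n)\in\M$ that is mentioned just before the theorem. Since this
implies~\eqref{eq:small}, Theorem~\ref{thm:main} covers every case to which the
original proof applies. The following examples show that neither assumption can
be dropped, and that the threshold in~(b) is optimal.

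\begin{example}\label{ex:range}
Let $\delta\in(0,1)$ and $\delta/(1+\delta)<\tau\le\delta$. In the Euclidean
plane, take $\M=[-1,1]\times\{0\}$, so that $d_\M=2$, and
\[
f(t,0):=R\bigl(-t,\sqrt{1-t^2}\bigr),\qquad R:=\frac{1+\tau}{1-\tau}.
\]
All values of $f$ have norm $R$, and therefore
\[
\norm{y-f(x)}\ge R-1=\frac{2\tau}{1-\tau}>\delta d_\M\qquad\forall x,y\in\M.
\]
Thus~\eqref{eq:far} is true for every sequence in $\M$, which gives \WC.
Moreover, $\Fix(f)$ is empty, and hence contained in $\Lambda(\Sigma)$. The
mapping $g_\tau$ is continuous, which implies \NE{} in finite dimensions.
Finally, $g_\tau(\pm1,0)=(\mp1,0)$. So the iterates starting at $(1,0)$ stay in
$\M$, but they do not converge.
\end{example}

\begin{example}
The non-reflexive space $\ell_1$ is an Opial space because, by Schur's theorem,
its weakly convergent sequences converge in norm. Let $\M$ consist of the
non-negative elements of norm~$1$, and let $f:\M\to\M$ be the right shift.
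Since $f$ is an isometry, \eqref{eq:expand} never occurs, and $g_\tau$ is
non-expansive. As $\Fix(f)=\emptyset$, all hypotheses of
Theorem~\ref{thm:main} except reflexivity hold for $\tau\le\delta$, while the
conclusion fails.
\end{example}

\begin{remark}
For a constant parameter $\tau$, Lemma~\ref{lem:key} also contains the
asymptotic regularity results of Ishikawa~\cite{Ish76} and
Suzuki~\cite{Suz05}. Indeed, if $z_n=f(x_n)$ with $f$ non-expansive, or more
generally if
\[
\limsup_{n\to\infty}\bigl(\norm{z_{n+1}-z_n}-\norm{x_{n+1}-x_n}\bigr)\le0,
\]
then $\mu\le\lambda$, and so $\lambda=0$. Variable parameters and rates of
convergence, which are treated in several of the works cited above, play no
role in Theorem~\ref{thm:main} and are not addressed here.
\end{remark}

\begin{thebibliography}{Man53}

\bibitem[CSV14]{CSV14}
R.~Cominetti, J.~A. Soto, and J.~Vaisman, \emph{On the rate of convergence of
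Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of
Bernoullis}, Israel J. Math. \textbf{199} (2014), 757--772; numbering as in
arXiv:1206.4195.

\bibitem[EO78]{EO78}
M.~Edelstein and R.~C. O'Brien, \emph{Nonexpansive mappings, asymptotic
regularity and successive approximations}, J. London Math. Soc. (2)
\textbf{17} (1978), 547--554.

\bibitem[GK83]{GK83}
K.~Goebel and W.~A. Kirk, \emph{Iteration processes for nonexpansive mappings},
Topological Methods in Nonlinear Functional Analysis, Contemp. Math., vol.~21,
Amer. Math. Soc., Providence, RI, 1983, pp.~115--123.

\bibitem[HM20]{HM20}
A.~Hester and C.~H. Morales, \emph{Fixed point approximation under Mann
iteration beyond Ishikawa}, Comment. Math. Univ. Carolin. \textbf{61} (2020),
no.~3, 265--275.

\bibitem[Ish76]{Ish76}
S.~Ishikawa, \emph{Fixed points and iteration of a nonexpansive mapping in a
Banach space}, Proc. Amer. Math. Soc. \textbf{59} (1976), no.~1, 65--71.

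\bibitem[Man53]{Man53}
W.~R. Mann, \emph{Mean value methods in iteration}, Proc. Amer. Math. Soc.
\textbf{4} (1953), 506--510.

\bibitem[Opi67]{Opi67}
Z.~Opial, \emph{Weak convergence of the sequence of successive approximations
for nonexpansive mappings}, Bull. Amer. Math. Soc. \textbf{73} (1967),
591--597.

\bibitem[Suz05]{Suz05}
T.~Suzuki, \emph{Strong convergence theorems for infinite families of
nonexpansive mappings in general Banach spaces}, Fixed Point Theory Appl.
\textbf{2005} (2005), no.~1, 103--123.

\bibitem[Wih26]{Wih26}
T.~P. Wihler, \emph{Weakly convergent fixed point iterations for weakly
sequentially non-expansive mappings}, preprint, 2026, arXiv:2604.20471.

\end{thebibliography}

\end{document}
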